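# Square and Cube Laws for the Formation Error in Communication-free, Compass-free Tracking of a Slow Target

Claude

*Autonomous unpublished manuscript*

**Abstract**—A swarm that follows a target without communicating acts on measurements that differ from agent to agent, and this distorts its formation. We study how small the worst-case distortion can be as the target speed $s$ tends to zero. Each agent measures its own range to the target and the shape of the swarm, has no compass, and must keep the target between two fixed positive distances that leave room to maneuver. The control law may have unlimited memory, but it has bounded speed, bounded gain in the range, and gain $\Lambda\ge1$ in the shape. In the plane, the optimal error is zero for a collinear formation, of order $s^3/\Lambda$ if all agents but one are collinear, and of order $s^2/\Lambda$ otherwise. For a formation that spans $\mathbb R^d$, the order is $s^2/\Lambda$ exactly when the formation is not contained in the union of a line and an affine subspace of dimension $d-2$. For these formations, the optimal order among memoryless laws is $s/\Lambda$.

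## I. INTRODUCTION

A team of robots that follows a target often has to hold a rigid shape, for example to carry a payload or to act as a sensor array. Al-Abri, Lin, Nelson and Zhang [1] do this without communication, using the Speeding-Up and Slowing-Down (SUSD) strategy [2], [3]. Agent $i$ moves along the thinnest principal axis of the swarm at speed $k_1z_i$, where $z_i$ is its own scalar measurement. A formation term with gain $k_2$ repairs the resulting distortion. Theorem 5.1 of [1] states a bound on the formation error proportional to $k_1\|z\|/k_2$. Since the swarm has to keep up with a target of speed $s$, this bound is at best of order $s/k_2$.

It is not obvious that any distortion is necessary. Rigid motions chosen in advance can be executed with no steady-state distortion [4]. A single agent can also locate a slow target from ranges by moving around [5], so each agent could compute a collective motion for itself. Inconsistent data are known to disturb the standard gradient formation law [6], and there are lower bounds for tracking with imprecise localization [7]. We know of no earlier lower bound on the formation error that holds over a general class of communication-free tracking laws.

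We prove such bounds for slow targets and for laws with bounded speed, finite gains and no compass. The main contributions are: **i)** a cubic lower bound for every formation that spans the space, **ii)** a characterization, in every dimension, of the formations whose optimal error is quadratic, **iii)** control laws that give the exact order for every planar formation, and **iv)** a proof that, for the formations in ii), no memoryless law improves on the linear order of [1].

Several tools are borrowed. Chains of indistinguishable executions come from distributed computing [8], and volume growth arguments from control under data-rate limits [9]. Alternating measurement and motion phases appear in [10]. Steering a flat formation by speeds along its normal is the SUSD idea [2], [3].

Section II defines the problem and Section III states the results. Section IV describes what the agents can distinguish, Section V proves the lower bounds, and Section VI constructs the control laws. Section VII concludes, and Section VIII contains the deferred proofs.

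## II. PROBLEM FORMULATION

Consider $M$ labelled agents with positions $r_i\in\mathbb R^d$, $d\ge2$, and dynamics $\dot r_i=u_i$. The target is at $r_0$. The desired formation consists of distinct points $p_1,\dots,p_M$ with $\sum_ip_i=0$, whose affine hull has dimension at least $d-1$. Let $\lambda_1$ be the smallest eigenvalue of $S=\sum_ip_ip_i^\top$.

A *twist* is a vector field $\xi(q)=b+\Omega q$ with $\Omega$ skew-symmetric. It is determined by $(\xi(p_1),\dots,\xi(p_M))$, so we regard the twists as a subspace $\mathcal T\subset\mathbb R^{dM}$, with orthogonal projection $\Pi$. By the tubular neighborhood theorem, every configuration near a rigid copy of the formation is uniquely written as

$$r_i=x+R(p_i+e_i),\qquad R\in SO(d),\quad e\in\mathcal T^\perp,\quad |e|<e_0,\tag{1}$$

for a small fixed $e_0$. Here $x$ is the center, $R$ is the body frame, and $e$ is the *formation error*. If $\lambda_1>0$, then $|e|$ is comparable to the squared-distance error $\|w\|$ used in [1].

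Put $U_i=R^\top u_i$, $y=R^\top(r_0-x)$ and $\nu=R^\top\dot r_0$. Let $\xi$ be the twist with $b=R^\top\dot x$ and $\Omega=R^\top\dot R$, and let $D_i=|r_i-r_0|$. Then

$$U=\xi+\Omega e+\dot e,\qquad \dot y=\nu-\xi(y),\qquad D_i=|y-p_i-e_i|,\tag{2}$$

where $\Omega$ acts on each $e_i$. For small $e_0$, the first equation determines $\xi$ and $\dot e$ as smooth functions of $(U,e)$, and

$$\xi=\Pi U+O(|e||U|),\qquad \dot e=U-\Pi U+O(|e||U|).\tag{3}$$

*Assumption 2.1:* The agents do not communicate and have no compass or gyroscope. Precisely,
$$U_i(t)=\mathcal U_i\big(t,\,D_i|_{[0,t]},\,e|_{[0,t]}\big),$$
where $\mathcal U_i$ is defined for all continuous inputs and is measurable in $t$.

Thus an agent may use a clock, all its past ranges, and the whole history of the shape. The law is *memoryless* if $U_i(t)$ is a function of $D_i(t)$ and $e(t)$ only.

*Assumption 2.2:* For given $V,L>0$ and $\Lambda\ge1$, we have $|\mathcal U_i|\le V$ and
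$$|\mathcal U_i(t,D,e)-\mathcal U_i(t,D',e')|\le L\sup_{[0,t]}|D-D'|+\Lambda\sup_{[0,t]}|e-e'|.$$

Closed-loop solutions then exist and are unique, by Picard iteration.

Fix $0<D_-<D_+$ and a point $y^*$. A *run* is a closed-loop solution with $e(0)=0$, $|y(0)-y^*|<1$ and $|\dot r_0|\le s$. A law *tracks with error* $\varepsilon<e_0$ if every run satisfies

$$D_-\le D_i(t)\le D_+,\qquad |e(t)|\le\varepsilon\qquad\text{for all } i \text{ and } t\ge0.\tag{4}$$

*Assumption 2.3:* There is room to maneuver: $D_-+C_0\le|y^*|\le D_+-C_0$. The constant $C_0$ depends only on the formation and is chosen in Section VI.

Let $\varepsilon^*$ be the infimum of $\varepsilon$ over all laws, which may depend on $s$. Let $\varepsilon^*_{\rm ml}$ be the infimum over memoryless laws. Constants $c,C$, implied constants, and the threshold for "small $s$" depend only on the formation and on $y^*,D_\pm,V,L$. They do not depend on $s$, on $\Lambda$, or on the law.

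*Remark 1:* Suppose the desired distances in [1] are $|p_i-p_j|$ and $\lambda_1$ is simple. Then the SUSD direction is a smooth function of $e$ in the body frame. Both perception mappings of [1] are smooth functions of $D_i$, provided $D_-$ exceeds the radius of the target. With readings clipped to $[D_-,D_+]$, the law of [1] is therefore a memoryless law of our class for suitable $V,L,\Lambda$.

## III. THE OPTIMAL FORMATION ERROR

We distinguish three kinds of formation.

- A formation is *flat* if $\lambda_1=0$.
- It is *hinged* if it is not flat and lies in $\ell\cup A$, for a line $\ell$ and an affine subspace $A$ of dimension $d-2$.
- It is *braced* otherwise.

Every simplex is hinged, including the triangle in the robot experiment of [1]. Any $d+2$ or more points in general position are braced.

**Theorem 3.1:** Under Assumptions 2.1–2.3, the following hold for small $s$.

1. For a braced formation, $cs^2\le\Lambda\varepsilon^*\le Cs^2$.
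2. For a hinged formation in the plane, $cs^3\le\Lambda\varepsilon^*\le Cs^3$.
3. For a hinged formation with $d\ge3$, $cs^3\le\Lambda\varepsilon^*\le Cs^{2+1/(d+1)}$.
4. For a flat formation, some law tracks with error zero.

**Theorem 3.2:** Under the same assumptions, for a braced formation and small $s$,
$$cs\le\Lambda\varepsilon^*_{\rm ml}\le Cs.$$

The exponents have a simple origin. Each agent can locate the target to within $O(s)$. The correcting velocities need only a gain of order $s$, so they disagree by $O(s^2)$. Agents on a common line can agree better, because their ranges are insensitive to the bearing while the line points at the target. In a hinged formation those agents can also move the whole swarm on their own, by turning it about $A$.

*Remark 2:* The lower bounds of Theorem 3.1 use Assumption 2.2 only up to a time of order $1/s$. They therefore also cover integral action on $e$, with $\Lambda=O(1/s)$.

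## IV. THE INFORMATION AVAILABLE TO THE AGENTS

In this section and the next, the formation is not flat and the law tracks with error $\varepsilon>0$. Put $\sigma=\Lambda\varepsilon\ge\varepsilon$. We may assume $\sigma\le c_0s$ for a small constant $c_0$, since otherwise all the lower bounds hold. In every run, $y$ then stays in the compact set
$$Y=\{q:\ D_-/2\le|q-p_i|\le D_++1\text{ for all }i\},$$
and $|\dot y|\le C$.

For an arbitrary path $y$, define the commands that the agents would issue if the shape were perfect, and split them into a rigid and a nonrigid part:
$$G_i[y](t)=\mathcal U_i(t,|y-p_i|,0),\qquad \xi[y]=\Pi G[y],\qquad N[y]=G[y]-\xi[y].$$
These are bounded, and $C$-Lipschitz in $y$ for the supremum norm. By (3) and Assumption 2.2, any closed-loop solution satisfies

$$\xi=\xi[y]+O(\sigma),\qquad \dot e=N[y]+O(\sigma)\tag{5}$$

as long as $|e|\le2\varepsilon$.

For functions on $[0,T]$ we use the norms
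$$\|f\|=\sup|f|+\operatorname{ess\,sup}|\dot f|,\qquad \|f\|_*=\sup_{0\le t'-t\le1}\Big|\int_t^{t'}f\Big|.$$
A path $y$ is *gentle* if it comes from a run with $y(0)=y^*$ and target speed at most $s/4$. The constants in the next three lemmas are independent of $T$. The proofs are in Section VIII.

**Lemma 4.1:** There is $c_1>0$ such that, if $y$ is gentle and $\|y'-y\|\le c_1s$, then $\|N[y']\|_*\le C\sigma$.

Let $\ell_{ij}$ be the line through $p_i$ and $p_j$. In a rigid motion the two agents have the same velocity along this line, so we can define
$$a_{ij}(\xi)=\langle p_i-p_j,\xi(p_i)\rangle=\langle p_i-p_j,\xi(p_j)\rangle.$$

**Lemma 4.2:** The functionals $a_{ij}$ span the dual of $\mathcal T$. If the formation is braced and $q\notin\{p_1,\dots,p_M\}$, then those with $q\notin\ell_{ij}$ already span it.

**Lemma 4.3:** For a small constant $c_2$, let $\delta=c_2s$ if the formation is braced, and $\delta=c_2s^2$ if it is hinged. If $y$ is gentle and $\|y'-y\|\le\delta$, then
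$$\|\xi[y']-\xi[y]\|_*\le C\sigma.$$

In words, displacing the target by $\delta$ changes the time-averaged velocity of the swarm by only $O(\sigma)$.

## V. LOWER BOUND ANALYSIS

### A. Laws with Memory

Write the pose $(x,R)$ as a homogeneous matrix $g$, with the Frobenius norm, so that $\dot g=g\xi$. Any two pose trajectories satisfy

$$\frac{d}{dt}(g'g^{-1})=g'(\xi'-\xi)g^{-1}.\tag{6}$$

*Proof of the lower bounds in Theorem 3.1:* Suppose $\sigma\le c_3s\delta$ for a small constant $c_3$. We derive a contradiction. Let $T=(8D_++8)/s$ and fix a unit vector $n$. For $\theta\in[0,1]$, consider the gentle run with $g(0)=I$ and
$$r_0(t)=y^*+\theta st\,n/4 .$$
On $[0,T]$, the poses of these runs, their inverses and their time derivatives are bounded by a constant.

Compare two runs with $|\theta'-\theta|\le\kappa\delta$, and put $P(t)=\sup_{[0,t]}|g'-g|$. On $[0,t]$ we have
$$|y'-y|+|\nu'-\nu|\le C(P(t)+\kappa\delta).$$
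By (5), $|\xi'-\xi|\le C\sup|y'-y|+C\sigma$. Hence (2) gives
$$\|y'-y\|\le C(P(t)+\kappa\delta+\sigma)\quad\text{on }[0,t].$$
Fix $\kappa$ so that the right side is at most $\delta$ whenever $P(t),\sigma\le\kappa\delta$. Take $c_3$ small enough that $\sigma\le\kappa\delta$.

While $P(t)\le\kappa\delta$, Lemma 4.3 and (5) give $\|\xi'-\xi\|_*\le C\sigma$ on $[0,t]$. Integrating (6) by parts on intervals of length at most one yields
$$P(t)\le C\sigma(1+T)\le Cc_3\delta .$$
For small $c_3$ this is at most $\kappa\delta/2$. By continuity, $P(T)\le\kappa\delta/2$.

Now pass from $\theta=0$ to $\theta=1$ in at most $2/(\kappa\delta)$ such steps. The final centers of the two extreme runs differ by at most $1$. By (4), each center is within $D_+$ of its own target. The two targets are $sT/4=2D_++2$ apart, which is a contradiction.

Thus $\sigma>c_3s\delta$. This is $cs^2$ for a braced formation and $cs^3$ for a hinged one. ∎

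### B. Memoryless Laws

*Proof of the lower bound in Theorem 3.2:* Now $G$, $\xi[y]$ and $N$ are Lipschitz functions of the current point $y$. Write $\xi_y$ for the twist and put $\Phi(y)=\xi_y(y)$. We show that the dynamics nearly preserve volume, whereas the target can enlarge the set of positions it reaches.

*Step 1: the divergence.* Wherever $G$ is differentiable, the derivative of $G_i$ vanishes in the directions orthogonal to $y-p_i$. Off $\ell_{ij}$, every vector splits, smoothly in $y$, into a vector orthogonal to $y-p_i$ and one orthogonal to $y-p_j$. Also,
$$a_{ij}(\xi_y)=\langle p_i-p_j,G_i-N_i\rangle=\langle p_i-p_j,G_j-N_j\rangle .$$
So, off $\ell_{ij}$, each first derivative of $a_{ij}(\xi_y)$ is a linear combination of first derivatives of $N$. The coefficients are smooth and independent of the law.

By Lemma 4.2 and a partition of unity, the same holds for the derivatives of $\xi_y$ away from the points $p_i$. A fixed twist has zero divergence, so $\operatorname{div}\Phi=\sum_l\langle K_l,\partial_lN\rangle$ almost everywhere, for smooth vectors $K_l(y)$. Let $K$ be the matrix with rows $K_l$, and put $\Psi=\Phi-KN$. Then

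$$\operatorname{div}\Psi=\langle\gamma,N\rangle,\qquad\gamma=-\textstyle\sum_l\partial_lK_l .\tag{7}$$

The field $\Psi$ is $C$-Lipschitz on a fixed compact neighborhood $Y'$ of $Y$ that avoids the $p_i$.

*Step 2: a change of variable.* Along a closed-loop solution with $y\in Y'$, $|e|\le2\varepsilon$ and bounded $\nu$, put $q=y+K(y)e$. By (2) and (5), $\dot q=-\Psi(q)+\nu+O(\sigma)$. The exact expression for $\dot q$ is affine in $\nu$, with coefficient $I+O(\varepsilon)$. Given a measurable input $|\omega(t)|\le s/2$, we can therefore solve

$$\dot q=-\Psi(q)+\omega\tag{8}$$

for $\nu$. This gives a Lipschitz feedback for the target, with $|\nu|\le s/2+C\sigma\le s$.

If $e(0)=0$ and $|q(0)-y^*|<1$, the result is a run. Hence $y\in Y$ and $|e|\le\varepsilon$, and by continuity the construction continues for all time. So every such solution of (8) stays within $C\varepsilon$ of $Y$ and satisfies $N(q)=\dot e+O(\sigma)$. Integrating (7) by parts along it gives

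$$\Big|\int_t^{t+1}\operatorname{div}\Psi(q)\Big|\le C\sigma .\tag{9}$$

*Step 3: volume growth.* Let $W$ be the set of points reached by these solutions. It is nonempty, open and bounded. Let $\varphi$ be the time-one map of $-\Psi$. Liouville's formula holds for a Lipschitz field with continuous divergence, by mollification. With (9) it gives $\operatorname{vol}\varphi(W)\ge \exp(-C\sigma)\operatorname{vol}W$.

If $q(t)$ starts in $W$ and solves (8) on $[0,1]$ with $\omega=0$, then $q(t)+th$ solves (8) with $|\omega|\le C|h|$. Hence $W$ contains the $cs$-neighborhood of $\varphi(W)$. The Brunn–Minkowski inequality [11] states that $\operatorname{vol}(X+X')^{1/d}\ge\operatorname{vol}(X)^{1/d}+\operatorname{vol}(X')^{1/d}$ for nonempty bounded open sets. Therefore
$$(\operatorname{vol}W)^{1/d}\ge \exp(-C\sigma/d)(\operatorname{vol}W)^{1/d}+cs .$$
Since $\operatorname{vol}W\le C$, we obtain $\sigma\ge cs$. ∎

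## VI. THE PROPOSED CONTROL LAWS

All our laws have the form $U=H-\operatorname{sat}(\Lambda e)$, where $\operatorname{sat}$ is the projection onto the ball of radius $V/2$. The term $H_i$ uses only the clock and the readings of agent $i$, clipped to $[D_-,D_+]$. Assumption 2.2 holds if $|H_i|\le V/2$ and $H_i$ is $L$-Lipschitz in the readings.

Since $\langle e,\xi\rangle=\langle e,\Omega e\rangle=0$, equation (2) gives $\langle e,\dot e\rangle=\langle e,H-\Pi H-\operatorname{sat}(\Lambda e)\rangle$. So, as long as $|H-\Pi H|\le\sigma\le V/2$,

$$|e|\le\sigma/\Lambda,\qquad \xi=\Pi H+O(\sigma).\tag{10}$$

Each maneuver below keeps the agents within a distance $\rho_0\ge\max_i|p_i|$ of its starting center, where $\rho_0$ depends only on the formation. We take $C_0=\rho_0+5$.

### A. A Memoryless Law

Let $H_i=-(Ms/\lambda_1)(D_i^2-|y^*-p_i|^2)\,p_i$. Then $H=O(s)$, so $|e|=O(s/\Lambda)$ and $U=O(s)$. Since $\langle p_i,\Omega p_i\rangle=0$, the twist $\Pi H$ is the translation with velocity $\frac1M\sum_iH_i$. Expanding the squares and using (3) gives
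$$\dot y=-(2s/\lambda_1)\,S(y-y^*)+\nu+O(s^2).$$
The unit ball about $y^*$ is therefore invariant, and (4) holds. This completes the proof of Theorem 3.2. ∎

### B. From Agreement to Tracking

Divide time into cycles of length $1/(2s)$. Within a cycle, use the coordinates of the body frame at its start, and let $\eta(t)$ be the target position in these coordinates. A *script* is a rigid motion fixed in advance and executed at speeds at most $V/2$. During a script, $H\in\mathcal T$.

A *survey with agreement* $\Delta=o(1)$ for a set $\mathcal I$ of agents has two parts:

- a script of duration $t_s=o(1/s)$ that returns to its initial pose;
- for each $i\in\mathcal I$, an estimate $\hat\eta_i$ that is $o(1/s)$-Lipschitz in the readings of agent $i$.

We require that

$$\hat\eta_i=\eta(0)+o(1),\qquad\hat\eta_i-\hat\eta_j=O(\Delta)\qquad(i,j\in\mathcal I)\tag{11}$$

whenever $|\eta(0)-y^*|<1$ and all readings are within $\Delta$ of their values under exact execution. Every position estimate is projected onto the ball of radius $2$ about $y^*$.

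**Algorithm 1** Survey and Correct (one cycle)

```
1: Execute the survey, and wait until the middle of the cycle.
2: Each agent i in I sets m_i = (its estimate) - y*.
3: Execute a correction, in which agent i uses only m_i.
4: Wait until the end of the cycle.
```

A *correction* would translate the swarm by $m$ if all the $m_i$ were equal to $m$. We use three kinds. Each step that depends on $m_i$ is executed at a constant rate over the time $t_c=1/(20ds)$.

(a) *Any formation, with $\mathcal I$ all agents.* Apply $H_i=m_i/t_c$.

(b) *Flat formation with unit normal $v$, with $\mathcal I$ all agents.* For each coordinate $k$, turn $v$ to the $k$th axis by a script, apply $H_i=m_i^{(k)}v/t_c$, and turn back.

(c) *Hinged formation, with $\mathcal I$ the agents on $\ell$.* Let $\mathsf R_\theta$ be the rotation about $A$ by the angle $\theta$. It fixes the agents off $\ell$, so they need not know $\theta$. Let $\tau_b$ be the translation by a vector $b$ orthogonal to $A$, with $|b|=2$. Let $b^\perp$ be its quarter turn in the plane orthogonal to $A$. Then
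$$\mathsf R_\theta\,\tau_b\,\mathsf R_{-2\theta}\,\tau_{-b}\,\mathsf R_\theta=\tau_{2\sin\theta\,b^\perp}.$$
For each $k$, turn $b^\perp$ to the $k$th axis by a script, execute this sequence, and turn back. The translations are scripts, and agent $i$ uses $\theta=\arcsin(m_i^{(k)}/4)$.

Each correction takes at most $3dt_c+O(1)$, which is less than half a cycle.

**Lemma 6.1:** With a survey of agreement $\Delta$ and a corresponding correction, Algorithm 1 satisfies Assumption 2.2 and tracks with error $O(s\Delta/\Lambda)$.

*Proof:* The velocities that depend on readings are $O(s)$, and their Lipschitz constants are $O(s)\cdot o(1/s)$. So Assumption 2.2 holds for small $s$.

Suppose that a cycle starts with $|y-y^*|<1$, and that so far $|H-\Pi H|\le\sigma:=C_1s\Delta$. By (6) and (10), the readings in the survey are in error by $O(\sigma(1+t_s))=o(\Delta)$. Hence (11) holds.

Fix $j\in\mathcal I$. During the correction, $H$ is within $O(s\Delta)$ of the twist that would be applied if every $m_i$ equaled $m_j$. This constant does not depend on $C_1$, so a large $C_1$ preserves the bound on $|H-\Pi H|$.

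By (6) and (10), the pose stays within $O(\sigma/s)=o(1)$ of that ideal motion. The range constraints in (4) follow from the choice of $C_0$. The target moves by at most $1/2$ during the cycle, so the next cycle starts with $|y-y^*|\le1/2+o(1)$. Induction and (10) finish the proof. ∎

### C. The Surveys

Let $o_0=0$ and let $o_1,\dots,o_d$ be the coordinate unit vectors. We use the trilateration identity

$$\langle q,o_k\rangle=\tfrac12\big(1+|q|^2-|q-o_k|^2\big),\qquad k=1,\dots,d.\tag{12}$$

*1) The basic survey.* Translate the swarm to $o_0,\dots,o_d$ and back. Agent $i$ reads its range at each stop and applies (12) with $q=\eta-p_i$. This takes time $O(1)$, so each estimate has error $O(s)$, and $\Delta=s$. With correction (a), Lemma 6.1 gives the upper bound in part 1 of Theorem 3.1.

For a flat formation, use correction (b). Suppose $e=0$ during the survey. The terms $|p_i|^2$ cancel in (12), even when the target moves. So $m_i^{(k)}=\alpha+\langle h,p_i\rangle$, with $\alpha$ and $h$ independent of $i$. Since $\langle v,p_i\rangle=0$,
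$$m_i^{(k)}v=\alpha v+(vh^\top-hv^\top)p_i ,$$
which is a twist. Thus $H\in\mathcal T$ throughout the cycle, and by induction $e\equiv0$. This proves part 4.

For the next two surveys the formation is hinged. Choose a *pivot* on $\ell$ such that the agents of $\ell$ lie on one ray from it, at distances $\beta_i\ge1$. For $k=0,\dots,d$ in turn, we place the pivot at $o_k$ and let these agents estimate $Z(t)=|\eta(t)-o_k|$. They then apply (12). It suffices to prove the analogue of (11) for $Z$. The choice of $C_0$ gives $Z\ge\beta_i+1$.

*2) The planar survey.* Sweep the ray at a constant rate through the half turn centered on the direction of $y^*$. Seen from $o_k$, the target is within $30^\circ$ of that direction. So the angle $\psi(t)$ between the ray and the target stays in $[-2\pi/3,2\pi/3]$, has $\dot\psi\ge c$, and vanishes at exactly one time $t_*$. Under exact execution,
$$D_i^2=(Z-\beta_i)^2+2Z\beta_i(1-\cos\psi).$$
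Therefore $D_i(t_*)+\beta_i=Z(t_*)$, and for all $t$ in the sweep,
$$D_i(t)+\beta_i\ \ge\ Z(t_*)-s|t-t_*|+c(t-t_*)^2\ \ge\ Z(t_*)-\frac{s^2}{4c}.$$
Agent $i$ reports $\beta_i+\min_tD_i(t)$. This is $1$-Lipschitz in its readings and equals $Z(t_*)+O(s^2)$ for every $i$. So $\Delta=s^2$, and correction (c) gives the upper bound in part 2.

*3) The survey in higher dimensions.* Put $\mu=s^{1/(d+1)}$ and $\Delta=s\mu$. Take a maximal $\mu$-separated set $\{n_l\}$ on the unit sphere. It has $O(\mu^{1-d})$ points. Take a partition of unity $\{\phi_l\}$ with bounded overlap, where $\phi_l$ is $O(1/\mu)$-Lipschitz and supported within $2\mu$ of $n_l$.

First run the basic survey. It gives agent $i$ the direction $\hat n_i$ from $o_k$ to the target, with error $O(s)$. Then, for each $l$, repeat the basic survey and point the ray along $n_l$, at a time $t_l$. The total duration is $O(\mu^{1-d})$, during which the target moves by $O(\mu^2)$.

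At time $t_l$, agent $i$ has an estimate $\hat q$ of $q=\eta(t_l)-o_k$ with error $O(s)$. It computes
$$Z_{il}=D_i(t_l)+F(\hat q),\qquad F(q)=|q|-|q-\beta_in_l| .$$
If $\phi_l(\hat n_j)\neq0$ for some $j$, then $q$ makes an angle $O(\mu)$ with $n_l$. Near such a point $\nabla F=O(\mu)$, so $Z_{il}=Z(t_l)+O(s\mu)$.

Agent $i$ reports $\sum_l\phi_l(\hat n_i)Z_{il}$. This equals $Z(0)+o(1)$ and is $O(1/\mu)$-Lipschitz in its readings. Two reports differ by
$$\sum_l\big(\phi_l(\hat n_i)-\phi_l(\hat n_j)\big)\big(Z(t_l)-Z(0)\big)+O(s\mu)=O\Big(\frac s\mu\,\mu^2\Big)+O(s\mu)=O(\Delta).$$
Correction (c) gives the upper bound in part 3. This completes the proof of Theorem 3.1. ∎

## VII. CONCLUSION

For slow targets, and for compass-free laws with bounded speed and finite gains, we have bounded how far the formation error of [1] can be reduced without communication. For braced formations, the linear order is optimal among memoryless laws, and memory improves it to quadratic and no further. For a triangle in the plane, the optimal order is cubic. Only flat formations can track with no distortion.

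We have not determined the exact exponent for hinged formations when $d\ge3$, or for memoryless laws on hinged formations. Our lower bounds also do not cover agents with a compass, who could observe the rotation of the swarm and use it as a shared signal.

## VIII. PROOFS OF THE LEMMAS OF SECTION IV

*Proof of Lemma 4.1:* By (2), (5) and the Lipschitz property of $\xi[\cdot]$,
$$|\dot y'+\xi[y'](y')|\le s/4+C\sigma+Cc_1s .$$
Prescribe the path $y'$, solve (2) for $e$ and the pose with $e(0)=0$, and place the target at $x+Ry'$. As long as $|e|\le2\varepsilon$, equation (5) bounds the speed of this target by $s/4+C(c_0+c_1)s$. This is at most $s$ for small $c_0$ and $c_1$.

Also $|y'(0)-y^*|<1$. So the solution is the beginning of a run, and in fact $|e|\le\varepsilon$. By continuity this persists on $[0,T]$. Integrating $N[y']=\dot e+O(\sigma)$ gives the claim. ∎

*Proof of Lemma 4.2:* If all $a_{ij}(\xi)$ vanish, then $\xi(p_i)$ is orthogonal to every $p_j-p_i$. These vectors span $\mathbb R^d$, so $\xi=0$.

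Now suppose only that $a_{ij}(\xi)=0$ whenever $q\notin\ell_{ij}$, and that $\xi(p_i)\ne0$ for some $i$. Let $\ell$ be the line through $q$ and $p_i$. Let $E_i$ be the hyperplane through $p_i$ normal to $\xi(p_i)$. If $p_k\notin\ell$, then $q\notin\ell_{ik}$, so $p_k\in E_i$.

The formation is not flat, so some $p_j$ lies outside $E_i$, and necessarily $p_j\in\ell$. Then $a_{ij}(\xi)\neq0$, so $\xi(p_j)\ne0$. The same argument at $p_j$ puts every agent off $\ell$ in a hyperplane $E_j$ through $p_j$.

Since $E_i\ne E_j$, their intersection is empty or has dimension $d-2$. The formation lies in $\ell\cup(E_i\cap E_j)$, so it is not braced. ∎

*Proof of Lemma 4.3:* Consider paths within $c_1s$ of $y$ in the norm $\|\cdot\|$. Call two such paths $y_1,y_2$ *$ij$-linked* if they have the same distance to $p_i$ at all times, or the same distance to $p_j$ at all times. In the first case $G_i[y_1]=G_i[y_2]$, so
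$$(\xi[y_1]-\xi[y_2])(p_i)=N_i[y_2]-N_i[y_1].$$
The second case is symmetric. In both cases Lemma 4.1 gives

$$\|a_{ij}(\xi[y_1]-\xi[y_2])\|_*\le C\sigma .\tag{13}$$

*Braced formations.* By Lemma 4.2, we can cover $Y$ by finitely many open balls $\mathcal B_k$, each with a spanning family of functionals $a_{ij}$ whose lines miss the closure of $\mathcal B_k$. Take smooth functions $\chi_k$, compactly supported in $\mathcal B_k$, whose sum is $1$ on $Y$. The paths
$$y_k=y+\sum_{l\le k}\chi_l(y)\,(y'-y)$$
lead from $y$ to $y'$. Since $|\dot y|\le C$, they satisfy $\|y_k-y\|\le C\delta$.

Fix $k$ and a pair $ij$ of its family. For nearby points $q,q'$ close to $\mathcal B_k$, consider the half-plane bounded by $\ell_{ij}$ that contains $q$. Let $\Gamma(q,q')$ be its unique point with
$$|\Gamma-p_i|=|q-p_i|,\qquad|\Gamma-p_j|=|q'-p_j| .$$
The two circles meet transversally off $\ell_{ij}$, so $\Gamma$ is smooth. Also $\Gamma(q,q)=q$.

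Define a path equal to $\Gamma(y_{k-1},y_k)$ when $y(t)\in\mathcal B_k$, and to $y_{k-1}$ otherwise. The two formulas agree off the support of $\chi_k$. This path is within $C\delta\le c_1s$ of $y$, and is $ij$-linked to both $y_{k-1}$ and $y_k$.

Applying (13) to the whole spanning family gives $\|\xi[y_k]-\xi[y_{k-1}]\|_*\le C\sigma$. Summing over $k$ proves the claim.

*Hinged formations.* Fix any pair $ij$, and put $b=p_i-p_j$ and $n=b/|b|$. Rotate a path about $p_i$ by $Q(t)^{-1}$ and then about $p_j$ by $Q(t)$. These two links add $(Q-I)b$ to the path. With $i$ and $j$ exchanged, they subtract it.

For small $u\perp b$, let $Q_u$ be the rotation near the identity, in the plane of $b$ and $u$, such that
$$(Q_u-I)b=u-f(|u|)\,n,\qquad f(a)=|b|-\sqrt{|b|^2-a^2}.$$
It depends smoothly on $u$.

Write $y'-y=h_\perp+h_\parallel n$ with $h_\perp\perp n$. First add $h_\perp-f(|h_\perp|)n$. It remains to add $\rho(t)n$, where $\rho=h_\parallel+f(|h_\perp|)$ and $\|\rho\|\le2\delta$. Define a positive constant $\alpha$ and a positive function $a(t)$ by
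$$f(\alpha)=2\delta,\qquad f(a(t))=2\delta+\rho(t)/2\in[\delta,3\delta].$$
Both are of order $\sqrt\delta$, and $|\dot a|=|\dot\rho|/(2f'(a))\le C\sqrt\delta$.

Fix a unit vector $n'\perp b$. Add $(Q_u-I)b$ for $u=\pm\alpha n'$, and subtract it for $u=\pm a(t)n'$. The net change is $(2f(a)-2f(\alpha))n=\rho n$.

Thus ten $ij$-links join $y$ to $y'$. Since $y$ and $\dot y$ are bounded, all intermediate paths are within $C\sqrt\delta=C\sqrt{c_2}\,s\le c_1s$ of $y$. By (13), $\|a_{ij}(\xi[y']-\xi[y])\|_*\le C\sigma$ for every pair. The first part of Lemma 4.2 completes the proof. ∎
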